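# Short proofs of the restricted p-isometry theorems for nonconvex block-sparse compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wang, Wang and Xu that the block restricted $p$-isometry condition $\delta_{ak}+b\delta_{(a+1)k}<b-1$, where $b>1$ and $ak=\lceil b^{2/(2-p)}k\rceil$, ensures stable recovery by mixed $l_2/l_p$-minimization ($0<p\le1$) under $l_2$-bounded noise. One telescoping sum bounds the whole error. Applied to a second sequence, the same sum gives exactly their constants. We also reprove their exact recovery theorem for i.i.d. Gaussian matrices, with explicit constants bounded in $p$, using no nets and no concentration lemma.

**Keywords:** Compressed sensing; Block sparsity; Mixed $l_2/l_p$-minimization; Restricted $p$-isometry property; Gaussian matrices

## 1. Introduction

Signals whose nonzero entries come in groups occur in applications such as DNA microarrays [2] and color imaging [3]. To model them, split $\mathbf x\in\mathbb R^N$ into fixed blocks $\mathbf x[1],\dots,\mathbf x[m]$ of lengths $d_1,\dots,d_m$, and call $\mathbf x$ *block $k$-sparse* if at most $k$ blocks are nonzero. Given $\Phi\in\mathbb R^{M\times N}$ and data $\mathbf y$ with $\|\Phi\mathbf x-\mathbf y\|_2\le\epsilon$, one estimates $\mathbf x$ by a solution $\mathbf x^*$ of

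$$\min_{\mathbf z}\ \|\mathbf z\|_{2,p}^p:=\sum_{i=1}^m\|\mathbf z[i]\|_2^p\quad\text{subject to}\quad\|\Phi\mathbf z-\mathbf y\|_2\le\epsilon. \tag{1}$$

Throughout, $0<p\le1$ and $1\le k\le m$.

Eldar and Mishali [4] analyzed the convex case $p=1$. For blocks of length one, Chartrand and Staneva [5] introduced the restricted $p$-isometry property ($p$-RIP) and verified it for Gaussian matrices, and Shen and Li [6] improved the probability estimate. Wang, Wang and Xu [1] extended this theory to blocks. Their main theorem derives from a block $p$-RIP condition the bound

$$\|\mathbf x-\mathbf x^*\|_2\le C_1\frac{\|\mathbf x-\mathbf x_k\|_{2,p}}{k^{1/p-1/2}}+C_2\epsilon, \tag{2}$$

where $\mathbf x_k$ retains the $k$ blocks of $\mathbf x$ of largest Euclidean norm. Their second theorem counts the Gaussian measurements that suffice for exact recovery. Zhou and Yu [7] later extended (2) to weighted minimization.

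The proofs of (2) in [1,7] follow Candès, Romberg and Tao [8]. They partition the error into groups, compare each group with its predecessor, solve for a sparse leading part, estimate the remainder, and recombine the two. The shortest earlier version known to us [6, Theorem 2.1], for blocks of length one and no noise, has the same plan. The route through the robust null space property [9, Chapters 4 and 6] also estimates the two parts separately.

In this paper, a single sum replaces these stages. We restore the blocks of the error one at a time and follow a scalar quantity whose final value gives the error bound. No partition, separate remainder estimate or recombination is needed. For Gaussian matrices, the proofs in [1,6] rest on a concentration and covering lemma from [5]. We replace it by two finite union bounds, one over zero patterns and one over sign patterns.

Several ingredients are borrowed. Sorting the error and the cone inequality (8) go back to [8], and our sum can be viewed as an average over the shifts of the partition used there. Working with the ratio of two one-sided isometry constants follows [6,10]. The reduction to extreme rays in Section 3 is the concavity principle that makes $l_p$-minimizers basic solutions [11]. The use of small-ball estimates instead of concentration is familiar from [12], and the union bounds over signs and over supports are standard.

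## 2. Restricted p-isometry properties

We first recall the hypothesis of [1, Theorem 2.1].

**Definition 2.1** ([1,5]). The block restricted $p$-isometry constant $\delta_k$ of $\Phi$ is the least $\delta\ge0$ for which every block $k$-sparse $\mathbf v$ satisfies

$$(1-\delta)\|\mathbf v\|_2^p\le\|\Phi\mathbf v\|_p^p\le(1+\delta)\|\mathbf v\|_2^p.$$

The condition in [1] is

$$\delta_{ak}+b\delta_{(a+1)k}<b-1,\qquad\text{where } b>1,\quad a=\lceil b^{2/(2-p)}k\rceil/k. \tag{3}$$

We need only a positive integer $s$ and numbers $A,B>0$ and $b$ such that

$$1<b\le(s/k)^{1-p/2},\qquad D:=bA-B>0, \tag{4}$$

$$\begin{aligned}\|\Phi\mathbf v\|_p^p&\ge A\|\mathbf v\|_2^p&&\text{for all block $(k+s-1)$-sparse }\mathbf v,\\ \|\Phi\mathbf v\|_p^p&\le B\|\mathbf v\|_2^p&&\text{for all block $s$-sparse }\mathbf v.\end{aligned} \tag{5}$$

Condition (3) gives (4) and (5) with $s=ak$, $A=1-\delta_{(a+1)k}$ and $B=1+\delta_{ak}$.

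Our tools are the triangle inequality for $\|\cdot\|_2^p$, $\|\cdot\|_p^p$ and $\|\cdot\|_{2,p}^p$, and Hölder's inequality $\|\mathbf t\|_p^p\le n^{1-p/2}\|\mathbf t\|_2^p$ on $\mathbb R^n$. We write $\mathbf v_T$ for $\mathbf v$ with its blocks outside $T$ set to zero.

**Theorem 2.1.** *Suppose that $\Phi$ satisfies (3), or more generally (4) and (5). Let $\mathbf x\in\mathbb R^N$ satisfy $\|\Phi\mathbf x-\mathbf y\|_2\le\epsilon$, and put*

$$\eta=2k^{p/2-1}\|\mathbf x-\mathbf x_k\|_{2,p}^p,\qquad E=M^{1-p/2}(2\epsilon)^p.$$

*Then every minimizer $\mathbf x^*$ of (1) satisfies*

$$D\|\mathbf x-\mathbf x^*\|_2^p\le(A+B)\eta+(1+b)E. \tag{6}$$

*In particular, (2) holds with*

$$C_1=\frac{2^{2/p-1}(A+B)^{1/p}}{D^{1/p}},\qquad C_2=\frac{2^{1/p}M^{1/p-1/2}(1+b)^{1/p}}{D^{1/p}}. \tag{7}$$

**Proof.** Let $\mathbf h=\mathbf x^*-\mathbf x$, and let $T$ index the $k$ blocks retained in $\mathbf x_k$. Since $\|\Phi\mathbf h\|_2\le2\epsilon$, Hölder's inequality gives $\|\Phi\mathbf h\|_p^p\le E$. Minimality gives

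$$0\ge\|\mathbf x+\mathbf h\|_{2,p}^p-\|\mathbf x\|_{2,p}^p\ge\|\mathbf h_{T^c}\|_{2,p}^p-\|\mathbf h_T\|_{2,p}^p-2\|\mathbf x_{T^c}\|_{2,p}^p,$$

so, by Hölder's inequality again,

$$k^{p/2-1}\|\mathbf h_{T^c}\|_{2,p}^p\le\|\mathbf h_T\|_2^p+\eta. \tag{8}$$

Number the blocks so that $T=\{1,\dots,k\}$ and $\|\mathbf h[k+1]\|_2\ge\dots\ge\|\mathbf h[m]\|_2$. Let $\mathbf u_n$ retain the first $n$ blocks of $\mathbf h$, with $\mathbf u_n=\mathbf h$ for $n\ge m$, and define

$$f(n)=\frac{(1+b)\|\Phi\mathbf u_n\|_p^p-D\|\mathbf u_n\|_2^p}{A+B}.$$

As $(1+b)A-D=A+B$, the lower bound in (5) gives

$$f(n)\ge\|\mathbf u_n\|_2^p\ge\|\mathbf h_T\|_2^p\qquad(k\le n<k+s). \tag{9}$$

As $(1+b)B+D=b(A+B)$, the triangle inequality and the upper bound in (5) give

$$f(n)-f(n+s)\le b\|\mathbf u_{n+s}-\mathbf u_n\|_2^p\le bs^{p/2}\|\mathbf h[n+1]\|_2^p\qquad(k\le n<m). \tag{10}$$

Sum (10) over $n$ and divide by $s$. The left side telescopes, and $f$ is constant from $m$ onward. Hence, by (4) and (8),

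$$\frac1s\sum_{n=k}^{k+s-1}f(n)-f(m)\le bs^{p/2-1}\|\mathbf h_{T^c}\|_{2,p}^p\le\|\mathbf h_T\|_2^p+\eta. \tag{11}$$

By (9), this yields $-f(m)\le\eta$, which gives (6) because $\|\Phi\mathbf h\|_p^p\le E$. The constants (7) follow from $(t+t')^{1/p}\le2^{1/p-1}(t^{1/p}+t'^{1/p})$ for $t,t'\ge0$. □

If $p=1$, $\epsilon=0$ or $\mathbf x=\mathbf x_k$, then (6) already implies (2) with the constants printed in [1, Eq. (20)]. In general, the constants (7) exceed those by a factor of at most $2^{1/p-1}$. Another choice of $f$ removes this factor.

**Proposition 2.1.** *Under the hypotheses of Theorem 2.1, (2) holds with the constants of [1], namely*

$$C_1=\frac{2^{2/p-1}(A^{1/p}+B^{1/p})}{D^{1/p}},\qquad C_2=\frac{2^{1/p}M^{1/p-1/2}(1+b^{1/p})}{D^{1/p}}.$$

**Proof.** Take instead $f(n)=b\max\{\|\mathbf h-\mathbf u_n\|_2^p,\ \|\Phi(\mathbf h-\mathbf u_n)\|_p^p/B\}$. This sequence satisfies (10), again by the triangle inequality and (5), and it vanishes for $n\ge m$. By (11), there is an $n$ with $k\le n<k+s$ for which $X=\|\mathbf u_n\|_2^p$ and $Y=f(n)/b$ satisfy $bY\le X+\eta$. Also $AX\le\|\Phi\mathbf u_n\|_p^p\le E+BY$. Thus $DX\le B\eta+bE$ and $DY\le A\eta+E$. Insert these bounds into $\|\mathbf h\|_2\le X^{1/p}+Y^{1/p}$ and split each power as before. □

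**Corollary 2.1.** *Suppose that $\Phi$ satisfies (3), or (4) and (5). Then every block $k$-sparse $\mathbf x$ is the unique solution of (1) with $\mathbf y=\Phi\mathbf x$ and $\epsilon=0$.*

Indeed, a minimizer exists because the objective is continuous and coercive, and the right side of (6) is zero.

## 3. Gaussian random matrices

We now turn to [1, Theorem 3.1]. Any fixed ratio $B/A$ is allowed in (4) once $s/k$ is large enough, so crude bounds on $\|\Phi\mathbf v\|_p^p$ suffice. We use two textbook facts.

- In a polyhedral cone in $\mathbb R^L$ containing no line, every vector is a sum of vectors on extreme rays. On each such ray, $L-1$ linearly independent defining inequalities hold with equality [13, Chapter 8].
- For $0<p\le1$ and $\mathbf z,\mathbf z'$ in the same closed orthant, $\|\mathbf z+\mathbf z'\|_p\ge\|\mathbf z\|_p+\|\mathbf z'\|_p$. This is the reverse Minkowski inequality.

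**Lemma 3.1.** *Let $G$ be an $M\times L$ matrix with independent $\mathcal N(0,1)$ entries, where $M\ge10L$. With probability greater than $1-2e^{-3M/(4p)}$,*

$$\frac M{10}\|\mathbf v\|_2^p\le\|G\mathbf v\|_p^p\le2M\|\mathbf v\|_2^p\qquad\text{for all }\mathbf v\in\mathbb R^L. \tag{12}$$

**Proof.** *Lower bound.* Almost surely, any $L$ rows of $G$ are linearly independent. For each set $I$ of $L-1$ rows, choose a unit vector $\mathbf v_I$ orthogonal to them and depending only on them.

Given $\mathbf v$, take a closed orthant containing $G\mathbf v$. Its preimage under $G$ is a polyhedral cone containing no line. Hence $\mathbf v=\sum_j\mathbf w_j$, where each $\mathbf w_j$ is a multiple of some $\mathbf v_I$ and all $G\mathbf w_j$ lie in that orthant. Therefore

$$\|G\mathbf v\|_p\ge\sum_j\|G\mathbf w_j\|_p\ge\Big(\min_I\|G\mathbf v_I\|_p\Big)\sum_j\|\mathbf w_j\|_2\ge\Big(\min_I\|G\mathbf v_I\|_p\Big)\|\mathbf v\|_2,$$

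and it suffices to test the vectors $\mathbf v_I$.

The $r=M-L+1>0.9M$ coordinates of $G\mathbf v_I$ outside $I$ are independent standard Gaussians. For such a variable $g$, the density of $|g|$ is below $1$, so

$$\mathbb E\,e^{-9|g|^p/p}\le\int_0^\infty e^{-9t^p/p}\,dt=\Gamma(1+1/p)(p/9)^{1/p}\le9^{-1/p}.$$

Here we used $\Gamma(1+q)\le q^q$ for $q\ge1$, which follows from $\Gamma(1+t)=t\Gamma(t)$ and $\Gamma\le1$ on $[1,2]$. Markov's inequality gives

$$\mathbb P\big(\|G\mathbf v_I\|_p^p\le M/10\big)\le e^{0.9M/p}\,9^{-r/p}\le e^{-1.077M/p}.$$

By the binomial theorem, the number of sets $I$ is $\binom Mr\le10^M9^{-r}\le e^{0.326M}$. Since $p\le1$, the lower bound fails with probability less than $e^{-3M/(4p)}$.

*Upper bound.* For a unit vector $\mathbf v$,

$$\|G\mathbf v\|_p^p\le M^{1-p}\|G\mathbf v\|_1^p\le M^{1-p}\max_{\boldsymbol\xi\in\{-1,1\}^M}\|G^{\top}\boldsymbol\xi\|_2^p.$$

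If the upper bound fails, then some $Z_{\boldsymbol\xi}=\|G^{\top}\boldsymbol\xi\|_2^2/M$ exceeds $4^{1/p}M\ge4M/p$. Each $Z_{\boldsymbol\xi}$ is chi-squared with $L$ degrees of freedom, so $\mathbb E\,e^{0.4Z_{\boldsymbol\xi}}=5^{L/2}$. By Markov's inequality, the failure probability is at most

$$2^M5^{M/20}e^{-1.6M/p}\le e^{0.78M-1.6M/p}<e^{-3M/(4p)}.\qquad\square$$

**Theorem 3.1.** *Let $\Phi$ be an $M\times N$ matrix, $M<N$, with independent $\mathcal N(0,\sigma^2)$ entries, $\sigma>0$. Suppose that all $m$ blocks have length at most $d$ and that*

$$M\ge10K\,kd+4pK\,k\ln(m/k),\qquad\text{where } K=1+20^{2/(2-p)}. \tag{13}$$

*Then, with probability greater than $1-2e^{-M/(2p)}$, every block $k$-sparse $\mathbf x$ is the unique solution of (1) with $\mathbf y=\Phi\mathbf x$ and $\epsilon=0$.*

**Proof.** By scaling, assume $\sigma=1$. Put $\ell=\lfloor Kk\rfloor$, $s=\ell-k+1$ and $b=(s/k)^{1-p/2}$. Then $s>(K-1)k$, so $b>20$, and (4) holds with $A=M/10$ and $B=2M$.

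By (13), $10\ell d\le M<md$. Thus $\ell<m$, and Lemma 3.1 applies to the columns belonging to any $\ell$ blocks. Since $ek\le\ell\le Kk$, the number of choices of these blocks is

$$\binom m\ell\le(em/\ell)^\ell\le(m/k)^{Kk}\le e^{M/(4p)}.$$

So (12) holds for all choices with probability greater than $1-2e^{-M/(2p)}$. This gives (5), because $s\le k+s-1=\ell$. Corollary 2.1 completes the proof. □

**Remark 3.1.** In the notation of [1, Theorem 3.1], we obtain $C_3(p)=10K\le4010$, $C_4(p)=4K\le1604$ and $\beta(p)=1/(2p)$. In particular, the term of (13) involving $m$ vanishes as $p\to0$. In that limit $C_3(p)\to210$, compared with the estimate $237.5$ in [1, Remark 3.2].

**Remark 3.2.** The argument also yields condition (3) itself after normalization, as in [1, Eq. (22)]. If the factor $K$ in both terms of (13) is increased to $K+1$, the union bound can be taken over sets of $\ell+1=k+s$ blocks. With the same probability, $(21M/20)^{-1/p}\Phi/\sigma$ then satisfies $\delta_s\le\delta_{k+s}\le19/21<(b-1)/(b+1)$, which implies (3).

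## 4. Conclusion

The stable recovery theorem of [1] follows from the cone inequality and one telescoping sum, under its original hypothesis, and the same sum gives its original constants. The Gaussian recovery theorem follows by testing finitely many extreme rays and sign vectors. Neither proof relies on a lemma from the compressed sensing literature.

## References

[1] Y. Wang, J. Wang, Z. Xu, Restricted p-isometry properties of nonconvex block-sparse compressed sensing, Signal Process. 104 (2014) 188–196.

[2] F. Parvaresh, H. Vikalo, S. Misra, B. Hassibi, Recovering sparse signals using sparse measurement matrices in compressed DNA microarrays, IEEE J. Sel. Top. Signal Process. 2 (3) (2008) 275–285.

[3] A. Majumdar, R.K. Ward, Compressed sensing of color images, Signal Process. 90 (12) (2010) 3122–3127.

[4] Y.C. Eldar, M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inf. Theory 55 (11) (2009) 5302–5316.

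[5] R. Chartrand, V. Staneva, Restricted isometry properties and nonconvex compressive sensing, Inverse Probl. 24 (3) (2008) 035020.

[6] Y. Shen, S. Li, Restricted p-isometry property and its application for nonconvex compressive sensing, Adv. Comput. Math. 37 (2012) 441–452; arXiv:1007.4396.

[7] Z. Zhou, J. Yu, Recovery analysis for weighted mixed $\ell_2/\ell_p$ minimization with $0<p\le1$, arXiv:1709.00257, 2017.

[8] E.J. Candès, J. Romberg, T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Commun. Pure Appl. Math. 59 (8) (2006) 1207–1223.

[9] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, New York, 2013.

[10] S. Foucart, M.J. Lai, Sparsest solutions of underdetermined linear systems via $l_q$-minimization for $0<q\le1$, Appl. Comput. Harmon. Anal. 26 (3) (2009) 395–407.

[11] D. Ge, X. Jiang, Y. Ye, A note on the complexity of $L_p$ minimization, Math. Program. 129 (2011) 285–299.

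[12] G. Lecué, S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc. 19 (2017) 881–904.

[13] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.
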